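# Graph random features of nearly optimal size for every spectral gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $U$ be a symmetric nonnegative $N\times N$ matrix with spectral radius $\rho<1$. Choromanski (2023) used random walks to build sparse matrices $B,B'$ with $\mathbb E[BB'^\top]=(I-U)^{-2}$. When $\rho$ is close to one, that estimator can need $\Omega(\sqrt N)$ nonzeros per node to reach even constant relative Frobenius error.

We construct unbiased features for $(I-U)^{-d}$, for every fixed positive integer $d$, with $\varepsilon^{-2}\,\mathrm{polylog}\,N$ nonzeros per node on average, whatever the graph and whatever $\rho$. They take nearly linear time to compute. Their root mean square relative error is at most $\varepsilon$ in **all unitarily invariant norms at once**, including the Frobenius, operator and nuclear norms.

For $d=2$ we show that this size is optimal up to logarithmic factors in each of these norms. We also show that two stronger requirements, approximation in the Loewner order and unbiased estimation by positive semidefinite matrices, each force the size to grow with $1/(1-\rho)$.

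## 1 Introduction

Let $K\in\mathbb R^{N\times N}$ be the matrix of a positive definite kernel on $N$ points. A random feature method (Rahimi & Recht, 2007) replaces it by a product $BB'^\top$ of two random matrices such that
$$K=\mathbb E[BB'^\top]. \tag{1}$$
The rows of $B$ and $B'$ are the feature vectors. We call the total number of nonzeros in $B$ and $B'$ the *size* of the factorization. It governs both the storage and the cost of a matrix-vector product.

For points that are nodes of a graph, a standard family of kernels is $K=(I-U)^{-d}$, where $U$ is a weighted adjacency matrix of spectral radius $\rho<1$. Up to a scalar, it contains the regularized Laplacian kernels of Smola & Kondor (2003). The parameter
$$\kappa=1/(1-\rho)$$
is the length of the walks that the kernel takes into account. The main theorem of Choromanski (2023) establishes (1) for $d=2$, with $B$ and $B'$ built from independent random walks. These are the *graph random features* (GRFs).

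That theorem gives no error bound. The accompanying experiments measure the relative Frobenius error, and find it small at $\kappa=1.2$. For large $\kappa$ there is an obstacle. An entry of $BB'^\top$ vanishes unless two independent sets of walks meet, and on a well-connected graph this takes about $\sqrt N$ nonzeros per node.

We show that a different construction avoids the obstacle on every graph. Under the same hypotheses on $U$, Theorem 3.2 gives (1) with
$$\text{expected size }\tilde O(N/\varepsilon^2)\qquad\text{and}\qquad\text{expected time }\tilde O(\mathrm{nnz}(U)+N/\varepsilon^2),$$
and with relative error $\varepsilon$ in every unitarily invariant norm. Here $\mathrm{nnz}$ counts nonzeros, and $\tilde O$ hides powers of $\log N$ only. A general $U$ needs one preliminary rescaling, whose cost carries a factor $\log^2(2\kappa)$. Regularized Laplacian kernels do not need it.

Theorem 3.4 gives a matching lower bound on the size for $d=2$. It also shows that two natural strengthenings of the guarantee are false.

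## 2 Related work

**Graph random features.** GRFs have been extended to general power series (Reid et al., 2024a), and their variance has been reduced by coupling walks (Reid et al., 2023; 2024b).

The closest quantitative result is the concentration inequality of Reid et al. (2025). With $m$ walks per node, it bounds the error of a single entry by $O(c^2/\sqrt m)$, where $c$ bounds the total load a walk can deposit. For $(I-U)^{-2}$ one has $c^2\ge\|K\|$, and $c$ can be infinite when the degrees are uneven.

GRFs++ (Choromanski et al., 2026) multiply several matrices built from short walks. We also pass through a long product, but then compress it back to two sparse factors. To our knowledge, no earlier GRF variant has a relative Frobenius error bound on all graphs at a nearly linear size independent of $\kappa$.

**Other approximations.** Random spanning forests give unbiased estimators for $d=1$ (Pilavcı et al., 2021). Low-dimensional embeddings, such as those of de Bassompierre et al. (2026), need a decaying spectrum: for $K=I$, relative Frobenius error $\varepsilon$ requires rank $(1-\varepsilon^2)N$.

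Laplacian solvers apply $K$ in nearly linear time, but through iterations or long matrix products rather than feature vectors (Spielman & Teng, 2014; Peng & Spielman, 2014). Sparsifiers of random-walk polynomials and Schur complements (Cheng et al., 2015; Durfee et al., 2017) already yield sparse approximations in the operator norm alone. In the Frobenius norm, a single sparse matrix fails even on the complete graph.

**Borrowed tools.** Besides Schur complement sparsification, we use:

- length-squared column sampling (Frieze et al., 2004; Rudelson & Vershynin, 2007);
- entry sampling (Achlioptas & McSherry, 2007; Cohen et al., 2017);
- path sampling in nonnegative matrix products (Cohen & Lewis, 1999);
- the trapezoidal rule for analytic functions (Trefethen & Weideman, 2014);
- randomized debiasing (McLeish, 2011; Rhee & Glynn, 2015).

Our lower bounds count sign patterns (Warren, 1968) on unions of bipartite blocks. Andoni et al. (2016) use instances of this type for cut sketches.

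## 3 Multiscale graph random features

### 3.1 Sparse factorizations of inverse powers

#### 3.1.1 Preliminaries

Throughout, $U$ is symmetric and entrywise nonnegative with $\rho<1$, and $d$ is a fixed positive integer. Put
$$L=I-U,\qquad K=L^{-d},\qquad \ell=\ln N.$$
By the Perron–Frobenius theorem the least eigenvalue of $L$ is $1/\kappa$, so $\|K\|=\kappa^d$.

The positive constants $C,c$ depend only on $d$ and may change between occurrences. We assume that $N$ exceeds such a constant. "With high probability" means with probability at least $1-N^{-20}$. Operations on real numbers have unit cost, and $\delta_v$ is the $v$th standard basis vector.

The input consists of $U$, $\kappa$, and a vector $z$ with $z>0$ and $Lz>0$ entrywise. Such a vector always exists. Appendix A.2 finds one in expected time $\tilde O((N+\mathrm{nnz}(U))\log^2(2\kappa))$.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The Ky Fan norm $\|E\|_{(i)}$ is the sum of the $i$ largest singular values of $E$, so
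$$\|E\|_{(i)}\le\min\{i\|E\|,\ \|E\|_*\}. \tag{2}$$
We measure errors in the norm
$$\|E\|_K=\max_{1\le i\le N}\frac{\|E\|_{(i)}}{\|K\|_{(i)}}\ \le\ \frac{N\|E\|}{\kappa^d}. \tag{3}$$
By Ky Fan's dominance theorem (Bhatia, 1997, Theorem IV.2.2), every unitarily invariant norm satisfies $|||E|||\le\|E\|_K\,|||K|||$.

We decompose $K$ into high powers of the resolvents $S_t=(I+tL)^{-1}$. Set
$$k=\lceil4\ell\rceil,\quad p=6k,\quad h=p^{-3/2},\quad J=\lceil p/h\rceil,\quad \beta=\frac{(d-1)!\,(p-d-1)!}{(p-1)!}\ge p^{-d},$$
and define scales and weights by
$$t_j=\kappa e^{-jh},\qquad w_j=h\,t_j^d/\beta.$$

**Lemma 3.1.** $\big\|K-\sum_{j=0}^Jw_jS_{t_j}^p\big\|\le N^{-3}\kappa^d$.

The proof is in Appendix A.1. The high power makes $S_t^p$ negligible outside a subspace of dimension
$$r_t=\#\{\text{eigenvalues of }L\text{ that are at most }1/t\}.$$
Since $K$ has $r_t$ eigenvalues that are at least $t^d$,
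$$t^d\min\{i,r_t\}\le\|K\|_{(i)}. \tag{4}$$
It therefore suffices to approximate each $S_t^p$ with an error that behaves like a small matrix of rank $r_t$.

#### 3.1.2 Computing the features

Sampling the entries of $S_t^p$ directly would spread the error over all $N$ dimensions. Instead, we route all walks through a common set of anchor points, whose number is proportional to $r_t$. The algorithm does not need to know $r_t$.

> **Algorithm 1: one scale.** Input: $0<t\le\kappa$ and $0<\eta\le1/10$.
>
> 1. Compute a sparse nonnegative $A$ with $\|A-S_t\|\le\eta$ (Lemma 4.1). Let $Q=A^k$, kept as a product.
> 2. Sample anchor points and store their weights in a diagonal matrix $D$ (Lemma 4.3).
> 3. Use random walks (Lemma 4.2) to compute sparse approximations $\hat F_1,\hat F_2,\hat F_3$ of
> $$F_1=Q^2D^{1/2},\qquad F_2=Q^4D^{1/2},\qquad F_3=Q^2DQ^2D^{1/2}.$$
> 4. With $\hat X=\hat F_1$ and $\hat Y=\hat F_2-\frac12\hat F_3$, return $\hat S_t=[\hat X,\hat Y]\,[\hat Y,\hat X]^\top$ in factored form.
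>
> If an earlier failure makes a step undefined, or a step exceeds its time bound, return $0$.

The three terms make the first-order error of the anchor sampling cancel. As a result, about $r_t/\eta$ anchors suffice instead of $r_t/\eta^2$. This is what gives the optimal rate in the nuclear norm.

A linear combination of factored matrices is factored by concatenating columns, and the sizes add. All sums in Algorithm 2 are stored in this way.

> **Algorithm 2: all scales, without bias.** Input: $0<\varepsilon<1$.
>
> 1. Put $\varepsilon_0=\varepsilon/(1+3\lceil\log_2N\rceil)$ and $\varepsilon_a=2^{-a}\varepsilon_0$. Let $R\ge0$ be the first index with $\varepsilon_R\le1/N$.
> 2. For $a<R$, define $\hat K_a=\sum_{j=0}^Jw_j\hat S_{t_j}$, using Algorithm 1 with $\eta=c\,\varepsilon_a/\ell^{d+2}$. Define $\hat K_R=K\cdot I$.
> 3. Independently draw $\xi_a\sim\mathrm{Bernoulli}(4^{-a})$ for $1\le a\le R$, and return
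> $$BB'^\top=\hat K_0+\sum_{a=1}^R4^a\xi_a(\hat K_a-\hat K_{a-1}).$$
>
> Only those $\hat K_a$ that occur in the returned sum are computed.

The following is our main result (proof in Section 4.1).

**Theorem 3.2.** *Let $U$ be symmetric and entrywise nonnegative with $\rho<1$, let $K=(I-U)^{-d}$, and let $0<\varepsilon<1$. The output of Algorithm 2 has these properties.*

1. *The matrix $BB'^\top$ is symmetric, and $\mathbb E[BB'^\top]=K$.*
2. *With the supremum taken over all unitarily invariant norms,*
$$\mathbb E\left[\sup\frac{|||BB'^\top-K|||^2}{|||K|||^2}\right]\le\varepsilon^2.$$
3. *The expected size is at most $CN\varepsilon^{-2}(\ln N)^{2d+11}$.*
4. *The expected running time is $\tilde O(\mathrm{nnz}(U)+N/\varepsilon^2)$.*

For $d=2$, part 1 is the conclusion of the theorem of Choromanski (2023).

### 3.2 From inverse powers to graph kernels

Take an undirected graph without isolated nodes, with nonnegative weights $W_{uv}$, weighted degrees $\deg(u)$, and normalized Laplacian $\tilde L$. For $\sigma>0$ put
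$$U_{uv}=\frac{\sigma^2}{1+\sigma^2}\cdot\frac{W_{uv}}{\sqrt{\deg(u)\deg(v)}}.$$
Then $I+\sigma^2\tilde L=(1+\sigma^2)L$ and $\kappa=1+\sigma^2$. The vector $z_u=\sqrt{\deg(u)}$ satisfies $Lz=z/\kappa>0$. So the whole input of Algorithm 2 is explicit.

**Corollary 3.3.** *On a graph with $N$ nodes and $m$ edges, $(I+\sigma^2\tilde L)^{-d}$ has unbiased features of expected size $\tilde O(N/\varepsilon^2)$ that satisfy the error bound of Theorem 3.2. They can be computed in expected time $\tilde O(m+N/\varepsilon^2)$. Neither bound depends on $\sigma$ or on the weights.*

### 3.3 Limits of sparse features

The next theorem concerns the kernel of the original GRF theorem (proof in Section 4.2). It places no restriction on running time.

**Theorem 3.4.** *Let $K=(I-U)^{-2}$. There is an absolute constant $c>0$ such that the following hold for all large $N$.*

**(a)** *Fix any unitarily invariant norm and $0<\varepsilon\le c/\ell$. There is a $U$ with $\kappa\le2$ for which $|||BB'^\top-K|||\le\varepsilon|||K|||$ requires size at least $cN\min\{N,\varepsilon^{-2}\}/\ell^3$.*

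**(b)** *For every $\bar\kappa\ge1/c$ there is a $U$ with $\kappa\le\bar\kappa$ for which each of the following requires expected size at least $cN\min\{N,\bar\kappa\}/\ell$:*

- *(i) a symmetric $\hat K=BB'^\top$ with $\frac12K\preceq\hat K\preceq\frac32K$;*
- *(ii) a random positive semidefinite $\hat K=BB'^\top$ with $\mathbb E\hat K=K$ and $\Pr[\|\hat K-K\|\le\frac14\|K\|]\ge\frac12$.*

**(c)** *Let $U=(1-N^{-1/2})\mathbf 1\mathbf 1^\top/N$. Let $B,B'\in\mathbb R^{N\times N}$ be independent, each with a law invariant under simultaneous permutations of rows and columns. If the expected size is at most $N^{3/2}/2$, then $\mathbb E\|BB'^\top-K\|_F^2\ge\frac12\|K\|_F^2$.*

The exact factorization $K\cdot I$ has size $O(N^2)$. So part (a), Markov's inequality and Theorem 3.2 determine the optimal worst-case size in every unitarily invariant norm: it is $N\min\{N,\varepsilon^{-2}\}$, up to logarithmic factors.

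Part (b) shows that Theorem 3.2 cannot hold in the Loewner order, or with $B=B'$.

Part (c) applies to the original GRFs with any sampler that ignores node labels, and to variants that couple walks in such a way within $B$ and within $B'$. A further compression that is conditionally unbiased, such as a Johnson–Lindenstrauss map, can only increase the mean squared error.

### 3.4 Final remarks

The construction gives up some properties of the original one. It processes the graph as a whole, rather than separately at each node. Its size bound is a total over all nodes, so a few feature vectors may be dense.

The debiasing step occasionally runs at much higher accuracy, and with probability at most $(N\varepsilon_0)^{-2}$ it computes $K$ exactly. These events are included in all the expectations. If a bias is acceptable, Lemma 4.5 gives worst-case size and time, with failure probability $N^{-19}$. We have not optimized the logarithmic factors, and we report no experiments.

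## 4 Theoretical results

### 4.1 Multiscale GRFs are unbiased and accurate

We use the following two results.

**Schur complement sparsification** (Durfee et al., 2017). Consider the Laplacian of a connected weighted graph with $n$ vertices and $m$ edges. Let $\Sigma$ be its Schur complement onto a given vertex set. For $0<\gamma\le1/2$, one can compute a Laplacian $\tilde\Sigma$ with $\tilde O(n/\gamma^2)$ nonzeros and
$$e^{-\gamma}\Sigma\preceq\tilde\Sigma\preceq e^{\gamma}\Sigma$$
in time $\tilde O(m+n/\gamma^2)$. The failure probability can be any fixed inverse power of $n$.

**Matrix Bernstein inequality** (Tropp, 2015, Theorem 6.1.1). Let $X_j$ be independent centered $N\times N$ matrices with $\|X_j\|\le\lambda$. Suppose that $\sum\mathbb EX_jX_j^\top$ and $\sum\mathbb EX_j^\top X_j$ have norm at most $\nu$. Then
$$\Pr\Big[\big\|\textstyle\sum_jX_j\big\|\ge s\Big]\le2N\exp\Big(-\frac{s^2}{2\nu+2\lambda s/3}\Big).$$

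The first three lemmas implement the steps of Algorithm 1.

**Lemma 4.1.** *In time $\tilde O(\mathrm{nnz}(U)+N/\eta^2)$ one can compute, with high probability, a symmetric entrywise nonnegative $A$ with $\tilde O(N/\eta^2)$ nonzeros such that $0\prec A\preceq I$ and $\|A-S_t\|\le\eta$.*

*Proof.* Let $Z=\mathrm{diag}(z)$, and consider
$$\begin{pmatrix}Z(I+tL)Z&-Z^2\\-Z^2&Z^2\end{pmatrix}.$$
Its off-diagonal entries are nonpositive. Its row sums are $tz_u(Lz)_u>0$ in the first block and zero in the second. Adding one ground vertex therefore extends it to the Laplacian of a connected graph with $O(N+\mathrm{nnz}(U))$ edges.

Eliminate the first block. After deleting the ground row and column, the Schur complement equals $Z(I-S_t)Z$.

Sparsify the Schur complement with $\gamma=\eta/2$ and delete the ground row and column. Multiply on both sides by $Z^{-1}$ and scale by $e^{-\eta/2}$. The resulting matrix $M$ has nonpositive off-diagonal entries and satisfies
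$$(1-\eta)(I-S_t)\preceq M\preceq I-S_t.$$
Put $A=I-M$. Then $S_t\preceq A\preceq S_t+\eta(I-S_t)\preceq I$. In particular $A$ is positive definite, so its diagonal entries are nonnegative too. ∎

Write $r=r_t$. Since $t\le\kappa$, we have $r\ge1$. All but $r$ eigenvalues of $S_t$ are below $1/2$. By Weyl's inequality, all but $r$ eigenvalues of $A$ are below $3/5$. As $(3/5)^k\le N^{-2}$, it follows that
$$\|Q\|_*\le2r,\qquad\|S_t^k\|_*\le2r. \tag{5}$$

**Lemma 4.2.** *Let $F=M_1\cdots M_q$ be a product of entrywise nonnegative $N\times N$ matrices with $s$ nonzeros in total, and suppose $\|F\|\le4$. In time $\tilde O(s+qN/\eta^2)$ one can compute a matrix $\hat F$ with $O(N\ell/\eta^2)$ nonzeros, all in $[0,8]$, that vanishes wherever $F$ does. With high probability, $\|\hat F-F\|\le\eta$.*

*Proof.* Define vectors $a,b\ge\mathbf 1$ by
$$\binom ab=\sum_{j=0}^{\lceil\log_2(2N)\rceil}(\mathcal F/8)^j\,\mathbf 1,\qquad\mathcal F=\begin{pmatrix}0&F\\F^\top&0\end{pmatrix}.$$
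Since $\|\mathcal F/8\|\le1/2$, the first omitted term of the series is entrywise at most $\mathbf 1$. Hence
$$Fb\le8a,\qquad F^\top a\le8b. \tag{6}$$
Split $F=F^\uparrow+F^\downarrow$, where $F^\uparrow$ keeps the entries $(u,v)$ with $a_u\le b_v$.

For each row $u$, draw a column $v$ with probability $F_{uv}b_v/(8a_u)$, and draw nothing with the remaining probability. This is well defined by (6). If a column with $a_u\le b_v$ is drawn, put $Y_u=8(a_u/b_v)\delta_u\delta_v^\top$. Otherwise put $Y_u=0$. Then
$$\sum_u\mathbb EY_u=F^\uparrow,\qquad\|Y_u\|\le8,\qquad\sum_u\mathbb EY_uY_u^\top\preceq64I.$$
The matrix $\sum_u\mathbb EY_u^\top Y_u$ is diagonal. By (6), its $v$th entry is at most $8\sum_uF_{uv}a_u/b_v\le64$.

Average $m=\lceil C\ell/\eta^2\rceil$ independent copies of $\sum_uY_u$. Centering only decreases the second moments, so the Bernstein inequality applies with $\lambda=16/m$ and $\nu=64/m$. With high probability the average is within $\eta/2$ of $F^\uparrow$. Treat $F^\downarrow$ in the same way, with rows and columns exchanged, and let $\hat F$ be the sum of the two averages.

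It remains to draw columns without forming $F$. Compute $b^{(q)}=b$ and $b^{(j-1)}=M_jb^{(j)}$. Start a walk at $u$ with probability $b^{(0)}_u/(8a_u)$. At step $j$, move from $x$ to $y$ with probability $(M_j)_{xy}\,b^{(j)}_y/b^{(j-1)}_x$.

These factors telescope, so the walk ends at $v$ with probability $F_{uv}b_v/(8a_u)$. With tables of cumulative probabilities, each step takes time $O(\ell)$. The tables and the vectors $a,b$ take time $\tilde O(s+qN)$. ∎

**Lemma 4.3.** *Given $A$ as in Lemma 4.1, one can compute a nonnegative diagonal matrix $D$ in time $\tilde O(N/\eta^2)$ such that, with high probability,*
$$\mathrm{nnz}(D)\le C\ell r/\eta,\qquad\|QDQ-Q^2\|\le\sqrt\eta.$$

*Proof.* Multiply $Q$ by a Gaussian matrix with $O(\ell)$ rows. By the Johnson–Lindenstrauss lemma, this gives with high probability numbers $y_v$ such that $\|Q\delta_v\|^2\le y_v\le2\|Q\delta_v\|^2$ for all $v$.

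Put $\lambda=\eta/(C_1\ell)$ for a large constant $C_1$, and $\pi_v=\min\{1,y_v/\lambda\}$. Independently for each $v$, set $D_{vv}=1/\pi_v$ with probability $\pi_v$ and $D_{vv}=0$ otherwise. By (5),
$$\mathbb E\,\mathrm{nnz}(D)\le2\,\mathrm{tr}(Q^2)/\lambda\le4r/\lambda.$$
A Chernoff bound gives $\mathrm{nnz}(D)\le8r/\lambda$ with high probability.

Next, $QDQ-Q^2=\sum_vX_v$, where $X_v=(D_{vv}-1)Q\delta_v\delta_v^\top Q$. The terms with $\pi_v=1$ vanish. The others satisfy
$$\|X_v\|\le\lambda,\qquad\mathbb EX_v^2\preceq\lambda\,Q\delta_v\delta_v^\top Q.$$
Apply the Bernstein inequality with $\nu=\lambda$ and $s=\sqrt\eta$. ∎

We now combine these steps into the central estimate.

**Lemma 4.4.** *Algorithm 1 runs in time $\tilde O(\mathrm{nnz}(U)+N/\eta^2)$ and returns a factorization of size $O(N\ell/\eta^2)$. With probability $1-O(N^{-20})$,*
$$\|\hat S_t-S_t^p\|_{(i)}\le C\ell\eta\min\{i,r_t\}\qquad\text{for all }i.$$

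*Proof.* Assume that all steps succeed. Put $H=Q^2$ and $G=QDQ$, so that $\|QD^{1/2}\|^2=\|G\|\le2$. We have
$$F_1=Q\cdot QD^{1/2},\qquad F_2=Q\cdot H\cdot QD^{1/2},\qquad F_3=Q\cdot G\cdot QD^{1/2}.$$
By (5), each of these has operator norm at most $4$ and nuclear norm at most $8r$. Each is also a product of $O(\ell)$ sparse nonnegative matrices. So Lemma 4.2 applies, and the size and time bounds follow.

Put $X=F_1$ and $Y=F_2-\frac12F_3$. Since $A^p=Q^6=QH^2Q$,
$$XY^\top+YX^\top=Q(GH+HG-G^2)Q=A^p-Q(H-G)^2Q. \tag{7}$$
Let $\Delta_X=\hat X-X$ and $\Delta_Y=\hat Y-Y$. Both have operator norm $O(\eta)$. By (7),
$$\hat S_t-S_t^p=(A^p-S_t^p)-Q(H-G)^2Q+(E_1+E_1^\top)+(E_2+E_2^\top),$$
where $E_1=X\Delta_Y^\top+\Delta_XY^\top$ and $E_2=\Delta_X\Delta_Y^\top$. We bound the four terms in turn.

- We have $A^p-S_t^p=\sum_{j=0}^{p-1}A^j(A-S_t)S_t^{p-1-j}$. In every summand one of the two exponents is at least $k$. By (5), the sum has operator norm at most $p\eta$ and nuclear norm at most $2p\eta r$.
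- By Lemma 4.3, $Q(H-G)^2Q$ has operator norm at most $\eta$ and nuclear norm at most $2\eta r$.
- Since $X$ and $Y$ have nuclear norm $O(r)$, the matrix $E_1$ has operator norm $O(\eta)$ and nuclear norm $O(\eta r)$.
- The matrix $E_2$ has operator norm $O(\eta^2)$. Its rank is at most $C\ell r/\eta$, because $\Delta_X$ vanishes outside the anchor columns. Hence $\|E_2\|_*=O(\ell\eta r)$.

The total error thus has operator norm $O(\ell\eta)$ and nuclear norm $O(\ell\eta r)$. Inequality (2) finishes the proof. ∎

**Lemma 4.5.** *Let $1/N\le\varepsilon\le1$ and $\eta=c\,\varepsilon/\ell^{d+2}$, with $c$ small enough. Then $\hat K=\sum_{j=0}^Jw_j\hat S_{t_j}$ always has size $O(N\ell^{2d+8}/\varepsilon^2)$ and is computed in time $\tilde O(\mathrm{nnz}(U)+N/\varepsilon^2)$. Moreover,*
$$\Pr\big[\|\hat K-K\|_K>\varepsilon/2\big]\le N^{-19},\qquad\mathbb E\|\hat K-K\|_K^2\le\varepsilon^2.$$

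*Proof.* There are $J+1=O(\ell^{5/2})$ scales, which gives the size and time bounds. With probability at least $1-N^{-19}$, Lemma 4.4 holds at every scale. In that case (4) gives, for every $i$,
$$\Big\|\sum_jw_j(\hat S_{t_j}-S_{t_j}^p)\Big\|_{(i)}\le C\ell\eta\,\frac h\beta\sum_jt_j^d\min\{i,r_{t_j}\}\le C\ell\eta\,\frac{(J+1)h}{\beta}\,\|K\|_{(i)}.$$
Here $(J+1)h/\beta\le2p^{d+1}$. Adding the error from Lemma 3.1 and using (3), we obtain
$$\|\hat K-K\|_K\le C\ell^{d+2}\eta+N^{-2}\le\varepsilon/2.$$

On every outcome, the entries of $\hat F_1,\hat F_2,\hat F_3$ lie in $[0,8]$, so $\|\hat S_t\|=O(N^2)$. Also $\sum_jw_j\le2p^{d+1}\kappa^d$. By (3), $\|\hat K-K\|_K\le N^4$ always. The second moment is therefore at most $\varepsilon^2/4+N^{-11}\le\varepsilon^2$. ∎

**Proof of Theorem 3.2.** Every $\hat K_a$ is symmetric. The variables $\xi_a$ are independent of these matrices and satisfy $\mathbb E[4^a\xi_a]=1$. So the expectation telescopes to $\hat K_R=K$, which proves part 1.

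For every $a\le R$ we have $(\mathbb E\|\hat K_a-K\|_K^2)^{1/2}\le\varepsilon_a$. Also $\mathbb E[(4^a\xi_a)^2]=4^a$. By Minkowski's inequality,
$$\big(\mathbb E\|BB'^\top-K\|_K^2\big)^{1/2}\le\varepsilon_0+\sum_{a=1}^R2^a(\varepsilon_a+\varepsilon_{a-1})=(1+3R)\,\varepsilon_0.$$
This is at most $\varepsilon$, because $R\le\lceil\log_2N\rceil$. Ky Fan's theorem now gives part 2.

The matrix $\hat K_a$ is needed with probability at most $2\cdot4^{-a}$. It has size $O(4^aN\ell^{2d+8}/\varepsilon_0^2)$ and takes time $\tilde O(\mathrm{nnz}(U)+4^aN/\varepsilon_0^2)$. These bounds hold for $a=R$ too, since the exact kernel costs $O(N^3)$ and $N^3\le N/\varepsilon_R^2$. Summing over the $O(\ell)$ values of $a$ proves parts 3 and 4. ∎

### 4.2 Lower bounds

The entries of $B$ and $B'$ are arbitrary real numbers, so we count sign patterns rather than bits. If $M\ge T\ge2$, then $M$ real polynomials of degree at most $\Delta$ in $T$ variables have at most $(50\Delta M/T)^T$ sign patterns (Warren, 1968; in this form, Matoušek, 2002, Theorem 6.2.1).

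**Lemma 4.6.** *Let $f_1,\dots,f_M$, with $1\le M\le N^2$, be polynomials of degree at most $N$ in the entries of an $N\times N$ matrix. Suppose that every $x\in\{0,1\}^M$ is within Hamming distance $M/25$ of the string $(\mathbb 1[f_j(BB'^\top)>0])_{j\le M}$ for some factorization of size at most $T$. Then $T\ge cM/\ell$.*

*Proof.* A Hamming ball of radius $M/25$ has at most $2^{M/4}$ points, so at least $2^{3M/4}$ different strings occur. In particular $T\ge2$. We may assume that $T$ is an integer and $T\le M$.

After deleting or adding zero columns, $B$ and $B'$ have exactly $T$ columns. There are at most $(2NT)^T$ ways to choose $T$ positions containing their supports. For each choice, the $f_j(BB'^\top)$ are polynomials of degree at most $2N$ in $T$ variables. Hence
$$2^{3M/4}\le(2NT)^T(100NM/T)^T\le(200N^4)^T.\qquad∎$$

**Proof of Theorem 3.4.** Parts (a) and (b) use the same blocks. For an integer $1\le b\le N/2$, let $n=b\lfloor N/(2b)\rfloor\ge N/4$. Let $W$ be an $n\times n$ block diagonal matrix with $b\times b$ blocks whose entries lie in $\{0,1/(8b)\}$. It encodes $M=nb$ bits, and $\|W\|\le1/8$. Put
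$$U_0=\begin{pmatrix}0&W^\top\\W&0\end{pmatrix},$$
padded with zeros to size $N$. The subscripts $1$ and $2$ refer to the first and second groups of $n$ coordinates.

**(a)** Take $U=U_0$. Then $\kappa\le8/7$, $\|K\|\le2$, and
$$K_{21}=2W+\sum_{j\ge1}(2j+2)\,W(W^\top W)^j.$$
The entries of $W(W^\top W)^j$ lie in $[0,8^{-(2j+1)}/b]$. So a block entry of $K_{21}$ is at least $1/(4b)$ if its bit is $1$, and at most $1/(100b)$ if its bit is $0$. Comparison with $1/(8b)$ recovers the bit whenever the error in that entry is below $1/(10b)$.

Suppose that every $W$ admits a factorization of size at most $T$ whose error $E=BB'^\top-K$ satisfies $|||E|||\le\varepsilon|||K|||$. Since $\|E\|_{(i)}\ge i\|E\|_*/N$, Ky Fan's theorem gives
$$\frac{\|E\|_*}{N}\,|||I|||\le|||E|||\le2\varepsilon\,|||I|||.$$
Thus $\|E\|_*\le2\varepsilon N$. The $n/b$ diagonal blocks of $E_{21}$ occupy disjoint rows and columns, so their nuclear norms also sum to at most $2\varepsilon N$. Together they have at most $100\varepsilon N\sqrt b$ singular values above $1/(50\sqrt b)$.

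Subtract the corresponding rank-one terms from $BB'^\top$. Each adds at most $2b$ to the size. The remaining squared Frobenius error on the blocks is at most $n/(2500b)$. So at most $nb/25$ block entries have error $1/(10b)$ or more. Lemma 4.6 yields
$$T+200\,\varepsilon Nb^{3/2}\ge c_1Nb/\ell$$
for an absolute constant $c_1$. Choose $b=\lfloor\min\{N/2,\ (c_1/(400\varepsilon\ell))^2\}\rfloor$, which is positive by the assumption on $\varepsilon$. Then $T\ge c_1Nb/(2\ell)$, as required.

**(b)** Let $\tau=2/\bar\kappa\le1$, $\Lambda=\mathrm{diag}(\sqrt\tau I_n,I_{N-n})$, and $L=\Lambda(I-U_0)\Lambda$. The matrix $U=I-L$ is symmetric and nonnegative. Since $L\succ0$, it has $\rho<1$. Also $\kappa\le8/(7\tau)\le\bar\kappa$, and
$$K_{11}\succeq\big((L^{-1})_{11}\big)^2=\tau^{-2}(I-W^\top W)^{-2}\succeq\tau^{-2}I.$$

Call a positive semidefinite matrix $\hat K$ *good* if
$$\|\hat K\|\le2\tau^{-2},\qquad\hat K_{11}\succeq\tfrac12\tau^{-2}I,\qquad\mathrm{tr}(L\hat KL)\le5N.$$
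Every matrix as in (i) is good. In case (ii), $\mathrm{tr}(L\hat KL)$ is nonnegative with mean $N$. By Markov's inequality, with probability at least $\frac12-\frac15-\frac15>0$ the matrix $\hat K$ is good and has at most five times the expected size. It therefore suffices to find a $W$ for which every good matrix has large size.

A good matrix satisfies
$$\|L\hat K\|_F^2\le\mathrm{tr}(L\hat KL)\,\|\hat K\|\le10N\tau^{-2}.$$
The $(2,1)$ block of $L\hat K$ is $\hat K_{21}-\sqrt\tau\,W\hat K_{11}$. Multiplying it on the right by $\tau^{-1/2}\hat K_{11}^{-1}$ gives
$$\big\|\tau^{-1/2}\hat K_{21}\hat K_{11}^{-1}-W\big\|_F^2\le40N\tau.$$
Comparing the block entries with $1/(16b)$ thus recovers all but $10240\,Nb^2\tau$ bits. This is at most $nb/25$ for $b=\lfloor\min\{N/2,\ 10^{-7}/\tau\}\rfloor$, and $b\ge1$ when $\bar\kappa$ is large enough.

Since $\det\hat K_{11}>0$, the comparisons are given by the signs of
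$$\big(\hat K_{21}\,\mathrm{adj}\,\hat K_{11}\big)_{uv}-\frac{\sqrt\tau}{16b}\det\hat K_{11}.$$
These polynomials have degree $n$ and do not depend on $W$. Lemma 4.6 gives size at least $cNb/\ell$ for some $W$.

**(c)** Here $K=I+(1-1/N)\mathbf 1\mathbf 1^\top$ and $\|K\|_F^2=N^2+N-1$. By invariance, each off-diagonal entry of $B$ or $B'$ is nonzero with probability at most $\alpha=\sqrt N/(2(N-1))$. By independence, for $u\ne v$,
$$\Pr\big[(BB'^\top)_{uv}\ne0\big]\le2\alpha+N\alpha^2=\tfrac14+o(1).$$
Each vanishing off-diagonal entry contributes $(1-1/N)^2$ to the squared error. The expected squared error is therefore at least $(\frac34-o(1))\|K\|_F^2$. ∎

## 5 Conclusion

The kernel $(I-U)^{-2}$ has unbiased features of size $\tilde O(N/\varepsilon^2)$, computable in nearly linear time, with relative error $\varepsilon$ in every unitarily invariant norm. The size does not depend on the spectral gap and is optimal up to logarithmic factors. The upper bound holds for every fixed inverse power. We leave open whether the same guarantee is possible with a polylogarithmic sparsity bound for each individual feature vector.

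## A Appendix

### A.1 Proof of Lemma 3.1

Let $g(x)=e^{dx}(1+e^x)^{-p}$. The beta integral gives $\int_{\mathbb R}g=\beta$. The function $g$ is analytic for $|\mathrm{Im}\,x|<\pi$ and decays exponentially along horizontal lines there.

For $s>0$ we have $|1+se^{\mathrm i\theta}|\ge(1+s)\cos(\theta/2)$. Take $\theta=p^{-1/2}$, so that $\cos^p(\theta/2)\ge7/8$. Shifting the contour by $\pm\mathrm i\theta$ bounds the Fourier transform:
$$|\hat g(\omega)|\le2\beta e^{-|\omega|/\sqrt p}.$$
By Poisson summation, for every real $x$,
$$\Big|\frac h\beta\sum_{j\in\mathbb Z}g(x-jh)-1\Big|\le4\sum_{n\ge1}e^{-2\pi np}\le2^{-p}.$$
Let $\lambda\ge1/\kappa$ and set $x=\ln(\kappa\lambda)$. Dividing by $\lambda^d$ gives
$$\Big|\sum_{j\in\mathbb Z}w_j(1+t_j\lambda)^{-p}-\lambda^{-d}\Big|\le2^{-p}\kappa^d.$$

We bound the two omitted tails using $h\sum_{j\ge1}e^{-jh}\le1$.

- For $j<0$, put $s=e^{|j|h}\ge1$. The $j$th term is at most $(h/\beta)\kappa^ds^d(1+s)^{-p}\le(h/\beta)\kappa^d\,2^{d+1-p}/s$. These terms sum to at most $2^{d+1-p}\kappa^d/\beta$.
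- The terms with $j>J$ sum to at most $\sum_{j>J}w_j\le e^{-p}\kappa^d/\beta$.

The total error is $O(p^d2^{-p})\,\kappa^d$, which is at most $N^{-3}\kappa^d$ because $p\ge24\ln N$. Apply this to every eigenvalue of $L$. ∎

### A.2 Finding the vector $z$

We follow the scaling method of Ahmadinejad et al. (2019). Write $\|x\|_M^2=x^\top Mx$. For a symmetric, diagonally dominant $M\succ0$, the solver of Spielman & Teng (2014) finds $x$ with
$$\|x-M^{-1}y\|_M\le\tfrac1{10}\|M^{-1}y\|_M$$
in expected time $\tilde O(\mathrm{nnz}(M))$.

We maintain a shift $s$ and a vector $z>0$ such that $M=L+sI$ satisfies $Mz>0$. Initially $s=\sqrt N$ and $z=\mathbf 1$. The matrix $\mathrm{diag}(z)\,M\,\mathrm{diag}(z)$ is diagonally dominant, so the solver applies to $M$ after a change of variables.

Let $s'=s/2$ if $s>1/\kappa$, and $s'=0$ otherwise. Then $M'=L+s'I$ satisfies $M'\preceq M\preceq2M'$. Starting from $x=0$, repeatedly add to $x$ the solver's approximation of $M^{-1}(\mathbf 1-M'x)$. Each iteration multiplies $\|x-M'^{-1}\mathbf 1\|_M$ by at most $\frac12+\frac1{10}$.

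After $O(\log(N\kappa))$ iterations we have $M'x\ge\frac12\mathbf 1$, which can be checked directly. By its Neumann series, $M'^{-1}$ is entrywise nonnegative with positive diagonal, so $x>0$. Replace $(s,z)$ by $(s',x)$. After $O(\log(N\kappa))$ such stages, $s=0$ and $z$ is the required vector.
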